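# How far the minimax concave penalty can be improved in full rank regression: oracle thresholds and dependent hyperpriors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a full rank linear model with $L$ groups of coefficients, and let $\mu$ be the least eigenvalue of the Gram matrix. For $a>1/\mu$, the minimax concave penalized estimator solves a jointly convex maximum a posteriori problem. It returns the least squares fit of any submodel whose included groups have norm at least $a\lambda$ and whose residual correlations have norm at most $\lambda$. We ask how small $a$ can be for other estimators with this property. The supremum of the improvement factor over all designs is an explicit number $R_L=\frac12\log L+O(1)$, and it is approached with strongly convex objective functions. For each design, a dependent hyperprior preserves joint convexity and comes within a universal factor of the best estimator. Under joint convexity, independent and truncated normal hyperpriors gain nothing. For $p$ ungrouped columns of unit norm, no improvement is possible if $p\le2$, while a hyperprior gives one for almost every design if $p\ge3$. The general constructions are not shown to be efficiently computable.

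**AMS 2000 subject classifications:** Primary 62J07; secondary 62F15, 60G42.

**Keywords and phrases:** Convex optimization, hierarchical prior, martingale transform, minimax concave penalty, oracle property, thresholding.

## 1. Introduction

A concave penalty allows an estimator to discard small coefficients without shrinking large ones. How large they must be depends on how much concavity the likelihood can absorb. Let $X$ be an $n\times p$ matrix of full column rank, let $G=X'X$ have least eigenvalue $\mu$, and split $\theta\in\mathbb R^p$ into blocks $\theta_1,\dots,\theta_L$ of dimensions $p_1,\dots,p_L$. The minimax concave penalty (MCP) is $\sum_i\rho(\|\theta_i\|)$, where $\rho(t)=\int_0^t(\lambda-x/a)_+\,dx$. Zhang [15] shows that $\rho$ has the least maximum concavity among univariate penalties with slope $\lambda$ at the origin and slope zero beyond $a\lambda$.

Strawderman, Wells and Schifano [14] identify the MCP estimator as a joint maximum a posteriori (MAP) estimator; see also [10]. Take the possibly improper prior

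$$\pi(\theta\mid\gamma)\propto\prod_i\gamma_i^{p_i}e^{-\gamma_i\|\theta_i\|},\qquad \pi(\gamma)\propto e^{-h(\gamma)}\prod_i\gamma_i^{-p_i}.$$

The joint posterior mode then minimizes

$$F(\theta,\gamma)=\tfrac12\|y-X\theta\|^2+\sum_{i=1}^L\gamma_i\|\theta_i\|+h(\gamma),\qquad\gamma\in\mathbb R_+^L. \tag{1.1}$$

For $h(\gamma)=\frac a2\sum_i(\gamma_i-\lambda)^2$, minimizing over $\gamma$ produces MCP as a Moreau envelope. Theorem 2.7 of [14], with unit weights, shows that (1.1) is then strictly convex in $(\theta,\gamma)$ if $a>1/\mu$.

The statistical meaning of $a$ is as follows. For $S\subset\{1,\dots,L\}$, let $\theta^S$ be the least squares estimator that uses only the blocks in $S$, and put $r^S=X'(y-X\theta^S)$. For $a>1/\mu$, the optimality conditions show that the MCP estimator has support $S$ and equals $\theta^S$ exactly when

$$\|\theta^S_i\|\ge a\lambda\quad(i\in S),\qquad\|r_i^S\|\le\lambda\quad(i\notin S). \tag{1.2}$$

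We call an estimator a *$(\lambda,a)$-rule* if it equals $\theta^S$ for every $y$ and $S$ satisfying (1.2). When $p=1$ and $X=1$, such a rule returns $0$ for $|y|\le\lambda$ and $y$ for $|y|\ge a\lambda$. These are the sparsity and unbiasedness requirements of Fan and Li [6]. A smaller $a$ extends the guarantee to weaker signals.

Events of the form (1.2) underlie the oracle theory of concave penalties [7, 8, 15, 16]. That theory allows $p>n$ and gives sufficient conditions of eigenvalue type for separable penalties. Nonseparable penalties that preserve convexity have been developed by Selesnick and Bayram [13] and Selesnick [12], and through quadratic envelopes by Carlsson [4]. To our knowledge, the smallest attainable $a$ has not been studied, and the optimality of MCP is known only among separable penalties.

This paper determines how far the condition $a>1/\mu$ can be relaxed. Section 2.1 finds the best $a$ within a factor of two for each full rank design, and the largest possible improvement exactly for each $L$. Section 2.2 shows that a jointly convex problem of the form (1.1) attains the best $a$ within a universal factor. Section 2.3 identifies the designs for which MCP cannot be improved at all.

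## 2. Main results

### 2.1. Arbitrary estimators and arbitrary penalties

We consider the infimum of those $a>0$ for which a $(\lambda,a)$-rule exists in each of three classes.

- For $a_E(G)$, every estimator is allowed.
- For $a_P(G)$, the estimator must be a global minimizer of $\frac12\|y-X\theta\|^2+P(\theta)$ for some penalty $P$.
- For $a_H(G)$, it must be the $\theta$-component of a minimizer of (1.1), for some $h$ that makes (1.1) jointly convex.

The functions $P$ and $h$ take values in $(-\infty,\infty]$, are not identically infinite, and may depend on $(G,\lambda,a)$ but not on $y$. Rescaling $y$ shows that the three constants do not depend on $\lambda$. Profiling out $\gamma$, and using MCP itself, gives $a_E\le a_P\le a_H\le1/\mu$.

Write $H=G^{-1}$, $\|d\|_G^2=d'Gd$ and $S(\theta)=\{i:\theta_i\ne0\}$. Call a nonzero vector *flat* if each of its blocks has norm $0$ or $1$, and define

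$$\nu=\nu(G)=\max_{u\text{ flat}}\frac{u'Hu}{\|u\|^2}\le\frac1\mu. \tag{2.1}$$

For scalar blocks, this is a Rayleigh quotient restricted to $\{0,\pm1\}^p$, a problem studied in [1]. Let $D$ be the set of vectors each of whose blocks is zero or has norm at least $a\lambda$. The following result is proved in Appendix A.

**Theorem 2.1.** *For every positive definite $G$,*

$$\nu/2\le a_E\le a_P\le\nu.$$

*More precisely, let $a>\nu$ and*

$$P(\theta)=\sup_{\vartheta\in D}\Big\{\frac{a\lambda^2}2|S(\vartheta)|+\lambda\sum_{i\notin S(\vartheta)}\|\theta_i\|-\frac{\nu}{2a}\|\theta-\vartheta\|_G^2\Big\}. \tag{2.2}$$

*Then $\frac12\|y-X\theta\|^2+P(\theta)$ is strongly convex and its minimizer is a $(\lambda,a)$-rule. The fitted values are Lipschitz in $y$ with constant $a/(a-\nu)$.*

When $G=I$, we have $\nu=1$ and (2.2) is exactly MCP. The Lipschitz constant is then the slope $a/(a-1)$ of firm thresholding.

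Restricted and unrestricted Rayleigh quotients are known to differ by logarithmic factors; see [2] and [1, Sec. 2.4.1]. For the estimation problem, the worst case can be computed exactly. Define

$$s_0=0,\qquad s_k=\frac{s_{k-1}+\sqrt{s_{k-1}^2+4}}2,\qquad R_L=\sum_{k=1}^L\frac1{s_k^2}. \tag{2.3}$$

Thus $s_k-1/s_k=s_{k-1}$. Squaring and summing gives $R_L=2L-s_L^2$. The first values are $R_1=1$, $R_2=(5-\sqrt5)/2$ and $R_3\approx1.61$.

**Theorem 2.2.** *For every $L$ and all block dimensions,*

$$\sup_G\frac{1/\mu}{a_E(G)}=\sup_G\frac{1/\mu}{a_P(G)}=R_L,$$

*where $G$ ranges over positive definite matrices. The value is unchanged if the penalized objective must be strongly convex. Moreover, $\frac12\log L\le R_L\le\frac12\log L+2$.*

The proof is in Appendix B. Thus no estimator, Bayesian or otherwise, is a $(\lambda,a)$-rule with $a<1/(\mu R_L)$, and convex MAP problems come arbitrarily close to this limit on suitable designs.

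**Remark 2.3.** The logarithm does not come from unequal column scaling. For scalar blocks and columns of unit norm, both suprema lie in $[R_L-1,R_L]$. This is also shown in Appendix B.

### 2.2. Joint MAP estimation under dependent hyperpriors

The form (1.1) has advantages over an arbitrary penalty. Its profiled penalty is a concave, nondecreasing function of the block norms, and minimization over $\theta$ for fixed $\gamma$ is a weighted group LASSO problem. The next result, proved in Appendix C, shows that keeping this structure costs only a constant factor.

**Theorem 2.4.** *For every positive definite $G$,*

$$\nu\le a_H\le35\,\nu.$$

*For each $a>35\nu$, there is a bounded convex function $h$ on $[0,\lambda]^L$, taken to be infinite elsewhere, such that (1.1) is strictly jointly convex and its minimizer gives a $(\lambda,a)$-rule. Consequently $a_H\le70\,a_E$ for every $G$, and*

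$$\frac{R_L}{70}\le\sup_G\frac{1/\mu}{a_H(G)}\le1+\frac14\log L. \tag{2.4}$$

Since $h$ is bounded on a compact domain and $X$ has full rank, the corresponding posterior is proper. The function $h$ is built from the value of an optimization over martingales in the cube. This method of producing convex functions comes from Pisier [9] and Burkholder [3].

Two simpler modifications of [14] suggest themselves. One could give the $\gamma_i$ different independent hyperpriors. One could also give them a correlated truncated normal hyperprior, which amounts to taking the Moreau envelope in another Euclidean metric. Appendix D shows that neither helps.

**Theorem 2.5.** *A $(\lambda,a)$-rule must have $a\ge1/\mu$ in each of the following cases.*

*(i) It minimizes a convex objective $\frac12\|y-X\theta\|^2+\sum_i\rho_i(\theta_i)$, with real-valued functions $\rho_i$.*

*(ii) It comes from minimizing a jointly convex function (1.1) with $h(\gamma)=\frac12\gamma'K\gamma-m'\gamma$ on $\mathbb R_+^L$, for a symmetric matrix $K$ and a vector $m$.*

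Part (i) covers independent hyperpriors under joint convexity. For a common smooth penalty on scalar blocks, it is essentially contained in [15, Sec. 2.1 and Thm. 9].

### 2.3. The designs for which MCP is optimal

Whether any improvement is possible depends only on the eigenspace of $\mu$. The next two results are proved in Appendix E.

**Theorem 2.6.** *If the eigenspace of $G$ for $\mu$ contains a flat vector, then $a_E=a_P=a_H=1/\mu$. If it does not, then $a_P<1/\mu$. If it does not and $\mu$ is simple, then $a_H<1/\mu$, and an improvement is obtained with a polynomial $h$ on $[0,\lambda]^L$.*

**Corollary 2.7.** *Suppose that the blocks are scalar and the columns of $X$ have unit norm. If $p\le2$, then $a_E=1/\mu$. If $p\ge3$, then $a_H<1/\mu$ for Lebesgue almost every positive definite correlation matrix $G$.*

An unbounded gain already occurs in the one-way layout. Let levels $0,\dots,L$ have $n_0,\dots,n_L$ observations, with level $0$ as the reference. Take as the $i$th column the centered indicator of level $i$, divided by $\sqrt{n_i}$. Then

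$$G_{ij}=1_{[i=j]}-\frac{\sqrt{n_in_j}}n,\qquad H=I+bb',\qquad b_i=\sqrt{n_i/n_0}.$$

Suppose that the counts follow Zipf's law, $n_i=\lfloor n_0/(i+1)\rfloor$ with $n_0>L$. Then

$$\frac1\mu=\frac n{n_0}>\frac12\log L,\qquad\nu=1+\max_k\frac{(b_1+\dots+b_k)^2}k<5.$$

Every convex objective with a separable penalty therefore needs $a>\frac12\log L$, while (2.2) works with $a=5$ for all $L$. Here $\|d\|_G^2=\min_t\{\|d-tb\|^2+t^2\}$. With $\kappa=\nu/a$, the penalty (2.2) reduces to a maximum over one variable:

$$P(\theta)=\max_{t\in\mathbb R}\Big[-\frac{\kappa t^2}2+\sum_i\max\Big\{\lambda|\theta_i|-\frac\kappa2(\theta_i-tb_i)^2,\ \frac{a\lambda^2}2-\frac\kappa2\big(a\lambda-|\theta_i-tb_i|\big)_+^2\Big\}\Big].$$

To see the statistical effect, let $y\sim N(X\theta^*,\sigma^2I)$, $S=S(\theta^*)$ and $\lambda=\sigma\sqrt{2\log(2L/\alpha)}$. Each $r_i^S$ is centered normal with variance at most $\sigma^2$. Each $\theta_i^S-\theta_i^*$ is centered normal with variance at most $\sigma^2H_{ii}\le\sigma^2\nu$. A union bound gives (1.2) with probability at least $1-\alpha$, provided that $\min_{i\in S}|\theta_i^*|\ge(a+\sqrt\nu)\lambda$. Signals of size $8\lambda$ thus suffice for (2.2) to return the oracle estimator. At the same $\lambda$, convex MCP can return it only if its nonzero entries all exceed $\frac12\lambda\log L$ in absolute value.

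## 3. Discussion

For every full rank design, the results combine to give

$$\nu/2\le a_E\le a_P\le\nu\le a_H\le\min(35\nu,1/\mu).$$

The least eigenvalue is the right quantity for separable penalties and for Moreau envelopes of the weighted LASSO penalty. Beyond those classes it is replaced by $\nu$. By (2.4), the best improvement available to a jointly convex hierarchy is asymptotically at most half of $R_L$.

The constructions in Theorems 2.1 and 2.4 also apply to any differentiable loss $g$ on $\mathbb R^p$ for which $g(\theta)-\frac12\theta'G\theta$ is convex. One takes $\theta^S$ to minimize $g$ over the submodel and $r^S=-\nabla g(\theta^S)$. The identity (A.1) below becomes an inequality in the required direction, and the proofs are otherwise unchanged.

The lower bounds concern the guarantee (1.2) for every $y$ and $S$. They do not rule out recovering weaker signals with high probability, or under a limit on $|S|$. The constant $35$ is crude: the inequality $35\nu<1/\mu$ requires $\log L>136$, although Corollary 2.7 gives improvements from $p=3$. We do not know the best constant in Theorem 2.4, or whether an efficiently computable hyperprior attains the order $\nu$ for every design.

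## Appendix A: Proof of Theorem 2.1

In all appendices we take $\lambda=1$. Put $z=X'y$, which ranges over all of $\mathbb R^p$, and replace the loss by $g_z(\theta)=\frac12\theta'G\theta-z'\theta$.

Call $(\theta,r)$ an *oracle pair* if $\theta\in D$, $r_i=0$ on $S(\theta)$, and $\|r_i\|\le1$ elsewhere. By the normal equations, an estimator is a $(1,a)$-rule if and only if it returns $\theta$ whenever $z=G\theta+r$ for an oracle pair. For such $z$ and any $\tilde\theta$,

$$g_z(\tilde\theta)-g_z(\theta)=-r'(\tilde\theta-\theta)+\tfrac12\|\tilde\theta-\theta\|_G^2. \tag{A.1}$$

Since $r'\theta=0$, we also have

$$r'(\tilde\theta-\theta)\le\sum_{i\notin S(\theta)}\|\tilde\theta_i\|. \tag{A.2}$$

The first lemma removes blocks one at a time, as in the peeling argument for dense subgraphs [5].

**Lemma A.1.** *If a $(1,a)$-rule exists, then $u'Hu\le as_k^2$ for every flat $u$ with $k$ nonzero blocks.*

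*Proof.* We first show that $\|(Hu)_i\|<a$ for some $i\in S(u)$. If not, choose $\theta$ with $\theta_i=0$ on $S(u)$ and $\|\theta_i\|\ge a+\|(Hu)_i\|$ elsewhere. Then $(\theta,u)$ and $(\theta+Hu,0)$ are oracle pairs with the same $z$. The rule would have to return two different values.

Now use induction on $k$, starting from the zero vector at $k=0$. Let $\tilde u$ be $u$ with this block $i$ set to zero, and put $x=(u'Hu/a)^{1/2}$. The Cauchy–Schwarz inequality and the induction hypothesis give

$$ax^2=u_i'(Hu)_i+\tilde u'Hu\le a+a\,s_{k-1}x.$$

Hence $x-1/x\le s_{k-1}=s_k-1/s_k$, and so $x\le s_k$. ∎

Because $s_k^2\le2k$, the lemma gives $a_E\ge\nu/2$.

The second lemma adapts the construction of a convex function from prescribed subgradients [11, Sec. 24].

**Lemma A.2.** *Let $0<\kappa<1$, and let $c$ be a real function on the subsets of $\{1,\dots,L\}$ such that, for all $\theta,\vartheta\in D$,*

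$$\sum_{i\notin S(\vartheta)}\|\theta_i\|-\frac\kappa2\|\theta-\vartheta\|_G^2\le c(S(\theta))-c(S(\vartheta)). \tag{A.3}$$

*For $\theta\in\mathbb R^p$ define*

$$P(\theta)=\sup_{\vartheta\in D}\Big\{c(S(\vartheta))+\sum_{i\notin S(\vartheta)}\|\theta_i\|-\frac\kappa2\|\theta-\vartheta\|_G^2\Big\}.$$

*Then $g_z+P$ is strongly convex, its minimizer is a $(1,a)$-rule, and the fitted values are Lipschitz in $y$ with constant $1/(1-\kappa)$.*

*Proof.* The function $P+\frac\kappa2\|\cdot\|_G^2$ is a supremum of convex functions and is finite everywhere. Hence $g_z+P-\frac{1-\kappa}2\|\cdot\|_G^2$ is convex. The minimizers for two responses therefore satisfy

$$(1-\kappa)\|X\Delta\theta\|^2\le\Delta z'\Delta\theta\le\|\Delta y\|\,\|X\Delta\theta\|,$$

which is the Lipschitz bound.

For $\theta\in D$, condition (A.3) gives $P(\theta)=c(S(\theta))$. If $(\theta,r)$ is an oracle pair, taking $\vartheta=\theta$ in the definition of $P(\tilde\theta)$ and using (A.2) yields

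$$P(\tilde\theta)\ge P(\theta)+r'(\tilde\theta-\theta)-\frac\kappa2\|\tilde\theta-\theta\|_G^2.$$

Adding (A.1) shows that $\theta$ is the minimizer. ∎

To finish the proof of the theorem, take $\kappa=\nu/a$ and $c(S)=a|S|/2$. Given $\theta,\vartheta\in D$, set

$$d=\theta-\vartheta,\qquad A=S(\theta)\setminus S(\vartheta),\qquad B=S(\vartheta)\setminus S(\theta),\qquad k=|A\cup B|.$$

Then $\|d_i\|\ge a$ on $A\cup B$. Let $u_i=d_i/\|d_i\|$ on $A\cup B$ and $u_i=0$ elsewhere. Since $u'Hu\le\nu k$,

$$\sum_{i\in A}\Big(\|d_i\|-\frac a2\Big)+\frac a2|B|\le u'd-\frac{ak}2\le\sqrt{\nu k}\,\|d\|_G-\frac{ak}2\le\frac\nu{2a}\|d\|_G^2.$$

This is (A.3), and the resulting penalty is (2.2). ∎

## Appendix B: Proof of Theorem 2.2 and Remark 2.3

From now on, $v$ denotes a unit eigenvector of $G$ for $\mu$. We write its blocks as $v_i=w_ie_i$, with $w_i\ge0$ and $\|e_i\|=1$.

We use the following elementary fact. If $x_1\ge\dots\ge x_L\ge0$ and $\sum_{i\le k}x_i\le\sum_{i\le k}\beta_i$ for all $k$, then

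$$\|x\|\le\|\beta\|. \tag{B.1}$$

Indeed, summation by parts gives $\|x\|^2\le x'\beta$.

**The upper bound.** Order the blocks so that the $w_i$ decrease. Let $u$ have blocks $e_1,\dots,e_k,0,\dots,0$. Since $H-vv'/\mu$ is positive semidefinite,

$$(w_1+\dots+w_k)^2\le\mu\,u'Hu. \tag{B.2}$$

If a $(1,a)$-rule exists, Lemma A.1 now gives

$$\sum_{i\le k}w_i\le\sqrt{a\mu}\,s_k=\sqrt{a\mu}\sum_{i\le k}\frac1{s_i}.$$

By (B.1), $1\le a\mu R_L$. Both suprema are therefore at most $R_L$.

**Sharpness.** Choose $b\in\mathbb R^p$ with $\|b_i\|=1/s_i$, and let $G_M=(bb'+I/M)^{-1}$ for $M\ge1$. Then $1/\mu=R_L+1/M$, and

$$d'G_Md=\min_{t\in\mathbb R}\{M\|d-tb\|^2+t^2\}. \tag{B.3}$$

Fix $a>1$ and $\kappa\in(1/a,1)$. Put $m(T)=\sum_{i\in T}1/s_i$ and

$$c(S)=-\frac{m(S^c)^2}{2\kappa}.$$

We claim that (A.3) holds for $G_M$ when $M$ is large.

Suppose not. Then it fails along a sequence $M\to\infty$ for one fixed pair of supports $S=S(\theta)$ and $\tilde S=S(\vartheta)$. These differ, since (A.3) is trivial for equal supports. Put $A=S\setminus\tilde S$, $B=\tilde S\setminus S$ and $C=(S\cup\tilde S)^c$. The differences $d_M=\theta-\vartheta$ lie in the closed set

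$$\Gamma=\{d:\ \|d_i\|\ge a\text{ on }A\cup B,\ \ d_i=0\text{ on }C\}.$$

Let $t_M$ attain the minimum in (B.3), and put $\epsilon_M=d_M-t_Mb$. The failure of (A.3) implies

$$\sqrt L\,\|\epsilon_M\|+|t_M|\,m(A)-\frac\kappa2\big(M\|\epsilon_M\|^2+t_M^2\big)>c(S)-c(\tilde S).$$

Thus $M\|\epsilon_M\|^2+t_M^2$ is bounded. Along a subsequence, $\epsilon_M\to0$ and $t_M\to t$, where $tb\in\Gamma$ and

$$|t|\,m(A)-\frac{\kappa t^2}2\ge c(S)-c(\tilde S). \tag{B.4}$$

Since $A\cup B$ is nonempty, $t\ne0$. No block of $b$ vanishes, so $C$ is empty. Hence $S^c=B$ and $\tilde S^c=A$.

Let $j$ be the largest index in $A\cup B$. From $\|tb_j\|\ge a$ we obtain

$$\kappa|t|\ge\kappa as_j>s_j\ge m(A)+m(B).$$

It follows that

$$|t|\,m(A)-\frac{\kappa t^2}2=\frac{m(A)^2-\{\kappa|t|-m(A)\}^2}{2\kappa}<\frac{m(A)^2-m(B)^2}{2\kappa}=c(S)-c(\tilde S).$$

This contradicts (B.4) and proves the claim.

Lemma A.2 now gives a $(1,a)$-rule with a strongly convex objective for all large $M$. Both suprema are therefore at least $R_L/a$, and we let $a\downarrow1$.

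**The size of $R_L$.** Since $s_k^2\le2k$, we have $R_L\ge\sum_k1/(2k)\ge\frac12\log L$. Put $\beta_k=\sqrt k-\sqrt{k-1}$. For $k\ge2$, the Cauchy–Schwarz inequality gives $\beta_k^2\le\int_{k-1}^k(4x)^{-1}dx$, so

$$\|\beta\|^2\le1+\tfrac14\log L. \tag{B.5}$$

The partial sums of the decreasing sequence $(1/s_k)$ are at most those of $\sqrt2\beta$. By (B.1), $R_L\le2+\frac12\log L$. ∎

**Proof of Remark 2.3.** The ratios in the theorem do not change when $G$ is multiplied by a constant. For scalar blocks, the matrix $G_M/M=(I+Mbb')^{-1}$ has diagonal entries $c_i^2\in[1-1/R_L,1]$. Standardizing its columns replaces $\theta_i$ by $c_i\theta_i$ and $r_i$ by $r_i/c_i$. As $c_i\le1$, every oracle pair in the new coordinates is an oracle pair in the old ones. Hence $a_P$ does not increase. The largest eigenvalue of $H$ is multiplied by at least $\min_ic_i^2\ge1-1/R_L$. The suprema over standardized designs are thus at least $R_L-1$. ∎

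## Appendix C: Proof of Theorem 2.4

Let $\mathcal U$ be the compact set of $p\times L$ matrices whose $i$th column is a unit vector supported on block $i$. For $U\in\mathcal U$, put $Q_U(\gamma)=\gamma'U'HU\gamma$ and

$$\begin{aligned}F_U(\theta,\gamma)&=g_z(\theta)+\theta'U\gamma+h(\gamma)\\&=\tfrac12\|\theta+HU\gamma\|_G^2-z'\theta+\big\{h(\gamma)-\tfrac12Q_U(\gamma)\big\}.\end{aligned} \tag{C.1}$$

Since $\gamma\ge0$, we have $F=\max_UF_U$.

**Lemma C.1.** *Let $h$ be finite and lower semicontinuous on $[0,1]^L$, and infinite elsewhere. Suppose that*

*(a) $h-\frac12Q_U$ is strictly convex on the cube for every $U\in\mathcal U$;*

*(b) $h(\gamma)\ge h(\gamma^0)-a\sum_{i:\gamma_i^0=0}\gamma_i$ for every vertex $\gamma^0$ and every $\gamma$ in the cube.*

*Then $F$ is strictly convex and its minimizer gives a $(1,a)$-rule.*

*Proof.* By (a) and (C.1), each $F_U$ is strictly convex. So is $F$, because the maximum over $U$ is attained. A minimizer exists by lower semicontinuity and coercivity.

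Let $(\theta^0,r)$ be an oracle pair, with $z=G\theta^0+r$ and $S=S(\theta^0)$. Let $\gamma^0$ be $0$ on $S$ and $1$ elsewhere. By (A.1), (A.2) and (b),

$$\begin{aligned}F(\theta,\gamma)-F(\theta^0,\gamma^0)&\ge\sum_{i\notin S}(\gamma_i-1)\|\theta_i\|+\sum_{i\in S}\gamma_i(\|\theta_i\|-a)\\&\ge-\sum_i|\gamma_i-\gamma_i^0|\,\|\theta_i-\theta_i^0\|.\end{aligned}$$

The last expression is of second order. All directional derivatives of the convex function $F$ at $(\theta^0,\gamma^0)$ are therefore nonnegative, and this point is the minimizer. ∎

We need the following inequalities of Burkholder [3]. Let $f$ and $\tilde f$ be Hilbert space valued martingales for the same filtration. Suppose that $\|\tilde f_0\|\le\|f_0\|$ and $\|\tilde f_k-\tilde f_{k-1}\|\le\|f_k-f_{k-1}\|$ for all $k$. Then, for $t>0$ and $q\ge2$,

$$t\,\Pr(\|\tilde f_N\|\ge t)\le2E\|f_N\|,\qquad E\|\tilde f_N\|^q\le(q-1)^qE\|f_N\|^q. \tag{C.2}$$

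**Lemma C.2.** *There is an upper semicontinuous function $\Phi$ on $[0,1]^L$ such that $\Phi+Q_U$ is concave for every $U\in\mathcal U$, and*

$$0\le\Phi(x)\le35\,\nu\sum_i\min(x_i,1-x_i). \tag{C.3}$$

*Proof.* Define

$$\Phi(x)=\sup E\sum_{k=1}^NQ_{U_k}(\xi_k-\xi_{k-1}).$$

The supremum is over all $N$, all martingales $\xi_0=x,\xi_1,\dots,\xi_N$ in $[0,1]^L$ on finite probability spaces, and all predictable sequences $U_k\in\mathcal U$.

To bound it, let $\eta=\sum_kU_k(\xi_k-\xi_{k-1})$. Martingale increments are orthogonal, so the expected sum equals $E\,\eta'H\eta$. The block $\eta_i$ is the final value of a martingale that starts at zero and has increments of norm $|\xi_{k,i}-\xi_{k-1,i}|$.

Apply (C.2) with $f_k=\xi_{k,i}$ or $f_k=1-\xi_{k,i}$, whichever starts at $m_i=\min(x_i,1-x_i)$. Since $0\le f_N\le1$, we have $Ef_N^q\le m_i$ for $q\ge1$. The first inequality in (C.2), and the second with $q=2$ and $q=4$, give

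$$\Pr(\|\eta_i\|>t)\le m_i\,\tau(t),\qquad\tau(t)=\min(2t^{-1},\,t^{-2},\,81t^{-4}).$$

Let $u(t)$ have blocks $\eta_i/\|\eta_i\|$ where $\|\eta_i\|>t$, and zero blocks elsewhere. Then $\eta=\int_0^\infty u(t)\,dt$, and each $u(t)$ is flat or zero. By Minkowski's inequality and (2.1),

$$(E\,\eta'H\eta)^{1/2}\le\int_0^\infty\big(\nu E\|u(t)\|^2\big)^{1/2}dt\le\Big(\nu\sum_im_i\Big)^{1/2}\int_0^\infty\sqrt{\tau(t)}\,dt.$$

Splitting the last integral at $1/2$ and $9$ gives $2+\log18+1$, whose square is less than $35$. This proves (C.3).

Next let $x=\alpha x^1+(1-\alpha)x^2$ with $0<\alpha<1$, and fix $U$. Consider a martingale whose first step uses $U$ and goes to $x^1$ or $x^2$ with probabilities $\alpha$ and $1-\alpha$. Continue nearly optimally from each point. The first step contributes $\alpha Q_U(x^1)+(1-\alpha)Q_U(x^2)-Q_U(x)$. Hence

$$(\Phi+Q_U)(x)\ge\alpha(\Phi+Q_U)(x^1)+(1-\alpha)(\Phi+Q_U)(x^2).$$

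Finally, replace $\Phi$ by its upper semicontinuous hull. The bounds (C.3) persist because they are continuous. Concavity of $\Phi+Q_U$ persists because $Q_U$ is continuous and the closure of a concave function is concave [11, Sec. 7]. ∎

**The upper bound.** For $a>35\nu$, put $\zeta=a/(35\nu)>1$ and

$$h(\gamma)=\frac a2\sum_i(1-\gamma_i)-\frac\zeta2\Phi(\gamma).$$

Up to an affine term, $h-\frac12Q_U$ equals $-\frac\zeta2(\Phi+Q_U)+\frac{\zeta-1}2Q_U$, which is strictly convex. If a vertex $\gamma^0$ has zero set $S$, then (C.3) gives

$$h(\gamma^0)=\frac a2|S|,\qquad h(\gamma)\ge\frac a2\sum_{i\in S}(1-2\gamma_i).$$

Both conditions of Lemma C.1 hold, so $a_H\le35\nu$.

**The lower bound.** Let $h$ be any function for which $F$ is jointly convex and yields a $(1,a)$-rule. Fix $U\in\mathcal U$, and let $\bar u$ be the sum of its columns. As $t\to\infty$, we have $\|\theta_i+t\bar u_i\|-t\to\bar u_i'\theta_i$. Thus $F_U$ is a pointwise limit of the convex functions $F(\theta+t\bar u,\gamma)$, after affine terms are subtracted. Minimizing (C.1) over $\theta$ with $z=0$ shows that

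$$h-\tfrac12Q_U\ \text{ is convex for every }U\in\mathcal U. \tag{C.4}$$

Now let $u$ be flat with support $T$, and choose $U$ so that $\bar u_i=u_i$ on $T$. We use two oracle pairs.

For the pair $(a\bar u,0)$, optimality in $\theta$ forces the minimizing $\gamma$ to be zero. Optimality in $\gamma$ then gives $h(\gamma)\ge h(0)-a\sum_i\gamma_i$, with $h(0)$ finite.

For the pair $(a(\bar u-u),u)$, optimality in $\theta$ forces the minimizing $\bar\gamma$ to satisfy $\bar\gamma_i\ge1$ on $T$ and $\bar\gamma_i=0$ elsewhere. Optimality in $\gamma$ gives $h(t\bar\gamma)\ge h(\bar\gamma)$ for $t\in[0,1]$, with $h(\bar\gamma)$ finite.

The convex function $\chi(t)=h(t\bar\gamma)$ therefore has $\chi'(0+)\ge-a\sum_i\bar\gamma_i$ and $\chi'(1-)\le0$. Together with (C.4), this yields

$$Q_U(\bar\gamma)\le\chi'(1-)-\chi'(0+)\le a\sum_i\bar\gamma_i. \tag{C.5}$$

Take $u$ to attain the maximum in (2.1), and put $k=|T|$. If $\tilde u$ is $u$ with block $i\in T$ set to zero, then

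$$\nu(k-1)\ge\tilde u'H\tilde u\ge\nu k-2u_i'(Hu)_i.$$

So $2u_i'(Hu)_i\ge\nu$ on $T$. Expanding the quadratic form about $u$ gives

$$Q_U(\bar\gamma)\ge u'Hu+2\sum_{i\in T}(\bar\gamma_i-1)\,u_i'(Hu)_i\ge\nu\sum_i\bar\gamma_i.$$

By (C.5), $a\ge\nu$.

**The consequences.** The bound $a_H\le70a_E$ follows from Theorem 2.1. With Theorem 2.2, it gives the left side of (2.4). By (B.2), the ordered $w_i$ satisfy $\sum_{i\le k}w_i\le\sqrt{\mu\nu k}$. Then (B.1) and (B.5) give $1\le\mu\nu(1+\frac14\log L)$, and the right side follows from $a_H\ge\nu$. ∎

## Appendix D: Proof of Theorem 2.5

(i) Put $\varphi_i(t)=\rho_i(te_i)-\rho_i(0)$. These functions are continuous, since the objective is finite and convex. With $P=\sum_i\rho_i$, identity (A.1) shows that every oracle pair satisfies

$$P(\tilde\theta)\ge P(\theta)+r'(\tilde\theta-\theta)-\tfrac12\|\tilde\theta-\theta\|_G^2\quad\text{for all }\tilde\theta.$$

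Take $\theta=0$ and let $r$ have the single nonzero block $e_i$. This gives $\varphi_i(t)\ge t-Ct^2$ for a constant $C$. Next take $r=0$ and let $\theta$ have the single nonzero block $te_i$, with $t\ge a$. This gives $|\varphi_i(t)-\varphi_i(\tilde t)|\le C(t-\tilde t)^2$ for $t,\tilde t\ge a$, so $\varphi_i$ is constant on $[a,\infty)$.

Average $\frac12\theta'G\theta+P(\theta)$ over the points with blocks $(x_i+\epsilon w_i)e_i$, where $x$ is uniform on $[0,a]^L$. The average is convex in $\epsilon$. For $\epsilon\ge0$, it equals an affine function plus

$$\psi(\epsilon)=\frac{\mu\epsilon^2}2-\frac1a\sum_i\int_0^{\epsilon w_i}\varphi_i(t)\,dt.$$

Thus $\psi$ is convex with $\psi(0)=\psi'(0+)=0$, and so $\psi\ge0$. The lower bound on $\varphi_i$ gives $\psi(\epsilon)\le\frac12(\mu-1/a)\epsilon^2+O(\epsilon^3)$. Hence $a\ge1/\mu$.

(ii) By (C.4), $K-U'HU$ is positive semidefinite for every $U$. For any signs $\sigma_i$, let $U$ have columns $\sigma_ie_i$ and let $x_i=\sigma_iw_i$. Then $Ux=v$, so $x'Kx\ge1/\mu$. Averaging over the signs gives $\sum_iK_{ii}w_i^2\ge1/\mu$. Therefore $K_{jj}\ge1/\mu$ for some $j$.

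Apply the second inequality in (C.5) with $T=\{j\}$. It reads $K_{jj}\bar\gamma_j^2\le a\bar\gamma_j$, where $\bar\gamma_j\ge1$. Hence $a\ge K_{jj}\ge1/\mu$. ∎

## Appendix E: Proofs of Theorem 2.6 and Corollary 2.7

Suppose that $u$ is flat and $Gu=\mu u$. For $a\le1/\mu$, both $(u/\mu,0)$ and $(0,u)$ are oracle pairs with $z=u$, so no $(1,a)$-rule exists. All three constants then equal $1/\mu$. If there is no such $u$, the maximum in (2.1) is less than $1/\mu$, and Theorem 2.1 gives $a_P<1/\mu$.

Suppose in addition that $\mu$ is simple. After relabeling, $0<w_1<w_2$. Define

$$q(\gamma)=\frac{\gamma_1(1-\gamma_1)}{w_1^2}-\frac{\gamma_2(1-\gamma_2)}{w_2^2},\qquad\varphi(\gamma)=q(\gamma)^2\,(4L+\|\gamma\|^2).$$

Since $q$ vanishes at the vertices of the cube, so does $\nabla\varphi$.

Let $\gamma$ lie in the cube, and let $\omega$ satisfy $|\omega_i|=w_i$ for all $i$. With $\alpha_i=(\gamma_i-\frac12)/\omega_i$ for $i=1,2$,

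$$q(\gamma+t\omega)=\tfrac14(w_1^{-2}-w_2^{-2})-(t+\alpha_1)^2+(t+\alpha_2)^2.$$

This is affine in $t$. If its slope $\dot q$ is zero, then $\alpha_1=\alpha_2$ and $q(\gamma)\ne0$. Differentiating twice gives

$$\omega'\nabla^2\varphi(\gamma)\,\omega=2(q+2\dot q\,\gamma'\omega)^2+2\dot q^2\big\{4L+\|\gamma\|^2-4(\gamma'\omega)^2\big\}>0, \tag{E.1}$$

because the term in braces is at least $L$.

Now consider the compact set of all triples $(\gamma,U,\omega)$ with $\gamma\in[0,1]^L$, $U\in\mathcal U$ and $\|\omega\|=1$. On this set, $1/\mu-Q_U(\omega)\ge0$. Equality requires $U\omega=\pm v$, in which case $|\omega_i|=w_i$ and (E.1) applies. Hence $1/\mu-Q_U(\omega)$ is bounded away from zero on the closed subset where $\omega'\nabla^2\varphi\,\omega\le0$. For some small $\epsilon>0$, it follows that

$$1/\mu-Q_U(\omega)+\epsilon\,\omega'\nabla^2\varphi(\gamma)\,\omega>0$$

on the whole set. By compactness, this remains true with $1/\mu$ replaced by some $a<1/\mu$.

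The polynomial

$$h(\gamma)=\frac a2\sum_i(\gamma_i-1)^2+\epsilon\,\varphi(\gamma)$$

therefore satisfies condition (a) of Lemma C.1. It is convex, and its gradient at a vertex $\gamma^0$ has entries $a(\gamma_i^0-1)$. This gives condition (b) and proves the theorem.

For the corollary, the case $p=1$ is immediate. Every $2\times2$ correlation matrix has the flat eigenvectors $(1,1)'$ and $(1,-1)'$, which settles $p=2$.

Let $p\ge3$, and parametrize $G$ by its off-diagonal entries. The discriminant of its characteristic polynomial is not identically zero, because tridiagonal matrices with nonzero off-diagonal entries have simple eigenvalues. So $\mu$ is simple for almost every $G$.

For each of the finitely many flat vectors $u$, the matrices having $u$ as an eigenvector form an affine subspace. This subspace is proper. If $u_i\ne0=u_j$, changing $G_{ij}$ changes $(Gu)_j$. If $u$ has no zero entry, changing $G_{12}$ changes $(Gu)_1/u_1$ but not $(Gu)_3/u_3$. Almost every $G$ thus has no flat eigenvector, and the last part of the theorem applies. ∎
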